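# FEELING THROUGH CLUTTER: THE FORCE ON ONE STICK ALMOST SURELY DETERMINES A PERIODIC GAS OF IDENTICAL HARD BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A latent world model that predicts contact forces retains whatever those forces reveal. In clutter it is unclear what they reveal, since most objects act on the robot only through unseen collisions. We answer this question for any number of identical frictionless balls on a level table of dimension $d\ge2$, with round obstacles and restitution $0<e\le1$, provided the motion continues for all time by binary collisions. Outside a null set of initial states, the exact times and directions of the forces on one stick determine the eventual path of every ball that keeps influencing the stick, *including balls it never touches*. On a periodic table with no other obstacle, they determine the whole initial state up to relabelling. The same proof shows that the path of one particle almost surely determines the elastic hard-ball gas on a torus, at every density. With open-loop data in which every ball keeps influencing the stick, an encoder that retains the stick and predicts its next latent and the force exactly therefore retains all the balls. We also obtain a bound at positive loss, with non-explicit constants. The proof is Galois-theoretic and does not use ergodicity.

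## 1 INTRODUCTION

Latent world models learn by predicting their own embeddings (Maes et al., 2026). They can lose objects that move only through contact (Ren et al., 2026). The ConTent paper (Anonymous, 2027) counters this by also predicting the force between a stick and a ball. Its analysis bounds the information lost about the object by an *observability residual*, the uncertainty that remains once future forces are known. It then bounds that residual by assuming that one contact reveals the object state.

Whether force is a sufficient training signal thus depends on a question of mechanics, and with several objects the assumption fails. A contact reveals one position and one velocity component of one ball. The order and the number of the other collisions are unknown, and a caged ball may never reach the stick. Can the whole scene nevertheless be felt?

Existing results do not settle this. Klindt et al. (2026) identify Gaussian latent states, and Toso et al. (2026) show that inverse dynamics preserves the reachable directions of linear systems. The theorems of Takens (1981) and Aeyels (1981) concern smooth dynamics and generic sensors, whereas here the dynamics has impacts and the sensor is prescribed. Noakes & Stoyanov (2015) recover fixed convex obstacles, but from the travelling times of a full family of rays. The question also arises in statistical physics, where the path of one particle has been used as evidence of chaos in the surrounding fluid (Gaspard et al., 1998). Ergodicity of the hard-ball gas (Simányi, 2013) does not say that this path determines the gas.

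We build on an idea of Simányi & Szász (1999), who proved hyperbolicity by viewing a trajectory as a tower of quadratic field extensions, one for each collision. We compute the degree and the automorphisms of this tower. Showing that a square root is new by finding a place where only it ramifies is a method familiar from iterated polynomials (Odoni, 1985; Stoll, 1992).

For identical frictionless balls and round obstacles, we make three contributions. (i) We prove that exact force readings determine the eventual path of every ball that keeps influencing the stick, outside a null set. (ii) We deduce that one particle determines the elastic gas on a torus. (iii) We obtain retention by force prediction for any number of such balls, with no observability assumption.

## 2 PRELIMINARIES

The table is $\mathbb R^d$ or a flat torus, with $d\ge2$. It carries $N$ balls of equal mass and radius. The *obstacles* are a round stick and finitely many fixed round pegs. Pegs may have any radii and may overlap, so they can form a rim. The action is the velocity of the stick during a unit time step, so the stick follows a piecewise affine path.

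Balls move at constant velocity between collisions. In a collision the normal relative velocity $u<0$ becomes $-eu$, where $0<e\le1$, and tangential velocities are unchanged. Two balls conserve their total momentum, and obstacles are not deflected. A *touch* is a collision with the stick. Its *reading* is its time together with its unit normal, which is the direction of the force.

A trajectory is *simple* if it is defined for all $t\ge0$, has finitely many contacts in bounded time, and each contact is a collision of exactly two bodies with $u<0$. We also require that no touch occurs at an integer time. For $e=1$ on a torus, with the stick at rest or absent, almost every initial state has a simple trajectory. This is the standard existence theorem for billiard flows (Cornfeld et al., 1982, Ch. 6).

Fix the stick path. Let $\Bbbk\subset\mathbb R$ be the countable field generated by $e$, the radii, the peg centres, the lattice of the torus and the vertices of the stick path. An initial state of the balls is *generic* if its $D=2dN$ coordinates are algebraically independent over $\Bbbk$. Almost every state is generic.

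Number the collisions $1,2,\dots$ in time order, breaking ties arbitrarily. Write $c\preceq c'$ if an increasing chain of collisions leads from $c$ to $c'$, with consecutive members sharing a ball. Obstacles transmit nothing and do not count as shared balls.

## 3 ANALYSIS

Proofs are given in Appendix A.

**Definition 1: Felt balls**

A ball is *felt* through a set $\mathcal S$ of collisions if infinitely many of its collisions $c$ satisfy $c\preceq c'$ for some $c'\in\mathcal S$. In that case all of its collisions do.

**Theorem 1: Observability through collisions**

Let $X$ and $Y$ be simple trajectories with generic initial states, for the same table, balls and stick path. Assume one of the following.

(i) $\mathcal S$ is a set of touches of $X$ whose readings also occur in $Y$.

(ii) Some ball has the same path in $X$ and $Y$, and $\mathcal S$ is the set of its collisions.

Then every ball of $X$ felt through $\mathcal S$ coincides, from some time on, with a ball of $Y$. If every ball is felt, the two initial states agree up to relabelling.

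The two initial states may depend on each other in any way, and their collision sequences are not assumed to agree. The set $\mathcal S$ in (i) may be arbitrarily sparse in time, and the magnitude of the force is not used.

**Which balls are felt.** On a periodic table without pegs, the condition holds automatically.

**Corollary 1: One sensor determines the gas**

Let the table be a torus without pegs.

(i) Fix any stick path. Outside a null set of initial states, every ball of a simple trajectory is felt through the touches. Two initial states outside this set, with simple trajectories and the same readings, agree up to relabelling.

(ii) Remove the stick and let $e=1$, $N\ge2$. Outside a null set, the path of one ball determines the initial state up to relabelling of the others.

There is no restriction on the density, and the configuration space need not be connected.

**Retention.** We use the notation of Anonymous (2027). The world state $x$ consists of the stick position $x_{\setminus\Delta}$ and the balls. Let $x_\Delta$ be the list of ball positions and velocities, sorted lexicographically to remove labels. For a measurable encoder $h$, let $\mathsf{err}_\Delta(h)$ and $\mathsf{err}_{\setminus\Delta}(h)$ be the least mean squared errors of decoding $x_{\Delta,0}$ and $x_{\setminus\Delta,0}$ from $h(x_0)$. With $\tau_t^*$ the force target of step $t$, the multi-step force loss is

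$$\mathcal L^{*(T)}(h):=\sum_{t=0}^T\min_{\psi_t}\mathbb E\|\tau_t^*-\psi_t(h(x_0),a_{0:T})\|^2 .$$

**Assumption 1: The data**

(i) **Open-loop actions.** The action sequence is independent of $x_0$.

(ii) **Initial law.** $x_0$ is square integrable, and the ball state has a density given the stick position.

(iii) **Force target.** $\tau_t^*$ is a square-integrable element of a separable Hilbert space, and it determines the readings of step $t$.

(iv) **Contact.** Almost surely the trajectory is simple and every ball is felt through the touches.

An example for (iii) is the accumulated impulse as a function of time within the step, when it is square integrable. The second half of (iv) is automatic on a torus without pegs. It also holds if the process is stationary and the graph of colliding pairs connects every ball to the stick. Indeed, by Poincaré recurrence, a pair that collides once then collides infinitely often.

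**Corollary 2: Force prediction retains every ball**

Under Assumption 1, for every $\delta>0$ there are $T$ and $C$ such that every encoder satisfies

$$\mathsf{err}_\Delta(h)\le\delta+C\big(\mathcal L^{*(T)}(h)+\mathsf{err}_{\setminus\Delta}(h)\big).\tag{1}$$

In particular, suppose that $h$ retains the stick and that, at every step, $h(x_{t+1})$ and $\tau_t^*$ are predicted from $(h(x_t),a_t)$ with zero loss. Then $\mathsf{err}_\Delta(h)=0$.

## 4 METHOD

**Twin collisions.** Describe a ball between collisions by its *line* $\ell(t)=q+tv$, lifted to $\mathbb R^d$ on a torus. From now on a *state* is a list of $N$ lines. A collision $c$ has a contact distance $R=R_c$ and a relative line $r_c(t)=p+tw$. This is the difference of the lines of the two bodies, shifted by a lattice vector if necessary. We regard $r_c$ as an affine function of the state. The normal velocity $u=u_c$, the time $\theta$ and the normal $n$ satisfy

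$$R^2u^2=\Delta_c:=(p\cdot w)^2-w^2(p^2-R^2),\qquad \theta=\frac{Ru-p\cdot w}{w^2},\qquad n=\frac{r_c(\theta)}R.\tag{2}$$

The collision subtracts $(1+e)u(t-\theta)n$ from the relative line. For two balls it preserves the line of the centre of mass.

Replacing $u$ by $-u$ gives the *twin* collision. It takes place where the bodies would separate had they passed through each other. The twin never happens, but knowing its outcome would reveal the hidden body.

**Lemma 1: Decoding a twin**

Along a simple generic trajectory, readings and outgoing lines differ from their twins. Moreover:

(i) A reading and its twin determine the incoming line of the ball.

(ii) In a collision of two balls, the outgoing line of one ball and its twin determine the collision time and both incoming lines. These are algebraic over $\Bbbk$ and the two given lines.

**Recovering the twin.** A *cut* is a finite set of collisions that is closed downwards under $\preceq$. Examples are $[m]=\{1,\dots,m\}$ and ${\downarrow}c=\{c':c'\preceq c\}$. For a simple trajectory with generic initial state $z$, put $K_P=\Bbbk(z,u_c:c\in P)$, and let $K_\infty$ be the union of these fields.

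**Proposition 1: Every collision adds a new square root**

For every cut $P$, $[K_P:\Bbbk(z)]=2^{|P|}$.

Passing to the twin is therefore a field automorphism $\sigma_c:u_c\mapsto-u_c$ of $K_{{\downarrow}c}$, which we call a *flip*. The main step is that the flip can be recognised without knowing the trajectory.

**Proposition 2: The twin is intrinsic**

Let $F\subset\mathbb R$ be finitely generated over $\Bbbk(z)$. There is $m$ such that, with $L=FK_{[m]}$, the following hold for every $c>m$.

(i) $u_c\notin FK_{[c-1]}$, so $\sigma_c$ extends to an automorphism of $FK_{[c]}$ over $FK_{[c-1]}$.

(ii) If $\xi$ is a tuple in $K_{{\downarrow}c}$ with $\sigma_c\xi\ne\xi$, then $L(\xi)=LK_{{\downarrow}c}$, and $\sigma_c$ is the only nontrivial automorphism of this field over $L$.

It follows that two trajectories which share a late reading also share its twin, and hence the incoming line. They then share the twin of that line, and hence the collision that produced it. Repeating this step recovers the collisions upstream of the sensor.

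## 5 DISCUSSION

For identical hard balls, force prediction anchors much more than the object being touched. Influence that keeps reaching the stick is enough, however many collisions it passes through. The resulting guarantee needs no condition on the encoder, its dimension or the regulariser.

The result concerns identifiability. We give no rate for $T$ or $C$ in Equation (1) and no efficient decoder. Readings are exact, so forces averaged over substeps are not covered. Neither are tilt, friction, flat walls or unequal balls, so the theorem does not describe the tilted-board experiment of Anonymous (2027) itself. For $e<1$ or a moving stick, simplicity of the trajectory is a hypothesis, which excludes inelastic collapse and jamming. The main open question is how the required horizon and precision grow with the distance from the stick.

## A PROOFS

In A.A–A.E we fix the collision sequence of a simple generic trajectory and apply its collision formulas to complex states. The dot product is bilinear. Overlaps of bodies and the order of collision times are ignored. Collisions with disjoint balls commute, so each cut has a well-defined state once the roots are chosen. A point has *codimension one* if its coordinates have transcendence degree $D-1$ over $\Bbbk$.

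### A.A Four facts about complex collisions

For a line $r=p+tw$ and real $\rho\ne0$, put

$$\phi_\rho(r)=(p\cdot w)^2-w^2(p^2-\rho),\qquad \phi_\infty(r)=w^2 .$$

Thus $\Delta_c=\phi_{R^2}(r_c)$. A *round set* of $c$ is a set $\{\phi_\rho(r_c)=0\}\subset\mathbb C^D$ with $\rho\in\Bbbk\setminus\{0\}$ or $\rho=\infty$.

**(F1)** Let $\rho$ be finite and $w^2\neq0$, and let $b=r(t_0)$ be the point with $b\cdot w=0$. Then $\phi_\rho=w^2(\rho-b^2)$. Where this vanishes,

$$d\phi_\rho=-2w^2\,b\cdot\delta r(t_0)\ne0.\tag{3}$$

The polynomial $\phi_\rho$ is irreducible. It has no factor in common with $w^2$, its zeros with $w^2\ne0$ are parametrised by an open part of the irreducible variety $\{(t_0,b,w):b^2=\rho,\ b\cdot w=0\}$, and Equation (3) excludes a repeated factor.

**(F2)** If $r_B\ne\pm r_c$, then $\{\Delta_c=0\}$ lies in no round set of $B$. Otherwise (F1) would make $\Delta_c$ proportional to some $\phi_\rho(r_B)$ with $\rho$ finite. Both would involve the same balls, so $r_B=\pm(r_c-s)$ for a fixed line $s$. Comparing cubic terms, the derivative of $(p\cdot w)^2-p^2w^2$ in the direction $s$ would vanish identically. For $d\ge2$ this forces $s=0$.

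**(F3)** If $B$ is maximal in a cut and $c$ is minimal outside it, then $r_B\ne\pm r_c$. Otherwise they would be consecutive collisions of the same balls with the same relative line. But the length of that line increases after $B$, so $c$ could not occur.

**(F4)** For a fixed collision, let $\mathcal P$ be the smooth irreducible variety of dimension $2d$ consisting of all $(\theta,n,\omega,u)$ with

$$n^2=1,\qquad n\cdot\omega=0,\qquad \omega^2+u^2\ne0,\qquad \omega^2+e^2u^2\ne0.$$

The incoming and outgoing relative lines are

$$\pi_1=Rn+(t-\theta)(\omega+un),\qquad \pi_0=Rn+(t-\theta)(\omega-eun).$$

Write $\Delta=\phi_{R^2}$. By Equation (2), each of these maps presents $\mathcal P$ as the double cover obtained by adjoining $\sqrt\Delta$ over an open set of lines. The omitted lines are those with $w^2=0$ and, if $e<1$, the zeros of one $\phi_\rho$. Here $\rho=-e^2R^2/(1-e^2)$ for $\pi_1$ and $\rho=R^2/(1-e^2)$ for $\pi_0$.

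Call a point of $\mathcal P$ *regular* if $u\ne0$. A state off at most three round sets can thus be taken through the collision regularly, in two ways. The same holds for undoing the collision.

Let $\iota$ and $\jmath$ be the involutions exchanging the sheets of $\pi_1$ and of $\pi_0$, respectively. Both negate $u$ and fix $\{u=0\}$ pointwise. Define

$$\pi_2=\pi_0\circ\iota,\qquad \pi_{-1}=\pi_1\circ\jmath,\qquad \pi_{-2}=\pi_2\circ\jmath .$$

Thus $\pi_2$ is the twin outcome, and $\pi_{-1}$ is the other incoming line with the same outcome. Put $\kappa=(1+e)(t-\theta)n$. Since $\pi_1-\pi_0=u\kappa$, we have

$$\pi_\lambda=\pi_0+\lambda u\kappa+O(u^2),\qquad \lambda\in\{-2,-1,0,1,2\}.\tag{4}$$

### A.B Two conditions on one collision are independent

**Lemma 2**

Let $s,s'$ be nonzero real lines, let each of $\rho,\rho'$ be a nonzero real number or $\infty$, and let $\lambda\ne\lambda'$. Then the common zeros of $\phi_\rho(\pi_\lambda-s)$ and $\phi_{\rho'}(\pi_{\lambda'}-s')$ contain no hypersurface of $\mathcal P$.

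*Proof.* Suppose they contain an irreducible hypersurface $H$. Put $\phi=\phi_\rho(\cdot-s)$ and $\phi'=\phi_{\rho'}(\cdot-s')$. The closure $Z$ of $\pi_\lambda(H)$ is a component of $\{\phi=0\}$. We construct below a tangent line $r=Rn+(t-\theta)w\in Z$, with $n^2=1$, $n\cdot w=0$ and $w^2\ne0$, at which

- (a) $d\phi(\kappa)\ne0$;
- (b) either $\phi'\ne0$, or $d\phi'$ is not a multiple of $d\Delta$.

*The contradiction.* By Equation (3), $d\Delta$ is a nonzero multiple of $n\cdot\delta r(\theta)$, so $d\Delta(\kappa)=0$. By (a), $Z$ is smooth at $r$ and $\Delta|_Z$ has a simple zero there. Hence $\Delta$ is not a square on $Z$, and the double cover $\pi_\lambda^{-1}(Z)$ is irreducible. It therefore equals $H$. In particular $H$ contains the point $\zeta\in\{u=0\}$ above $r$.

Let $f=\phi\circ\pi_\lambda$ and $f'=\phi'\circ\pi_{\lambda'}$. Choose tangent vectors $V,W$ at $\zeta$ with

$$du(V)=0,\quad d\pi_0(V)=\kappa,\qquad du(W)=1,\quad d\pi_0(W)=0.$$

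They exist because $\pi_0$ is a double cover branched along $\{\Delta=0\}$, to which $\kappa$ is tangent. Equation (4) gives

$$df(V)=d\phi(\kappa),\quad df(W)=\lambda\,d\phi(\kappa),\qquad df'(V)=d\phi'(\kappa),\quad df'(W)=\lambda'\,d\phi'(\kappa).$$

Near $\zeta$, $f'$ vanishes on the smooth hypersurface $\{f=0\}=H$. So $df'=\alpha\,df$ at $\zeta$ for some $\alpha$. Evaluating on $V$ and $W$ gives $\lambda'\alpha=\lambda\alpha$, whence $\alpha=0$. Thus $\phi'(r)=0$ and $d\phi'$ vanishes on $\ker d\Delta$, contradicting (b).

By symmetry it remains to construct $r$ in two cases.

*Case 1: $\rho$ is finite.* Choose a real $t_1$ with $s_0:=s(t_1)\ne0$ and $s_0':=s'(t_1)\ne0$. The whole statement is invariant under the change of time $t\mapsto t_1+\varepsilon t$, which multiplies the velocities of $s,s'$ by $\varepsilon$. Conditions (a) and (b) are open. By (a) and the implicit function theorem on $\{\Delta=0\}$, a solution for $\varepsilon=0$ persists for small $\varepsilon$. We may therefore take $s=s_0$ and $s'=s_0'$ constant.

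Choose a square root $R'$ of $\rho$ with $(R-R')^2\ne s_0^2$. This is possible because $(R-R')^2\ne(R+R')^2$. There are then at least two complex vectors $n$ with $n^2=1$ and $n\cdot s_0=R-R'$. For either of them put

$$w=s_0-(R-R')n,\qquad r=Rn+tw .$$

Then $n\cdot w=0$, $w^2=s_0^2-(R-R')^2\ne0$ and $r(1)-s_0=R'n$. So $r\in Z$, and $d\phi$ is a nonzero multiple of $n\cdot\delta r(1)$. This proves (a).

If $\rho'=\infty$, then $\phi'=w^2\ne0$. If $\rho'$ is finite, Equation (3) shows that (b) can fail only if $Rn-s_0'=R''n$ for a square root $R''$ of $\rho'$. The resulting equation $(R-R'')^2=(s_0')^2$ fixes $R''$, and then $n=s_0'/(R-R'')$ is fixed too. So one of our two choices of $n$ satisfies (b).

*Case 2: $\rho=\rho'=\infty$.* Let $s_1,s_1'$ be the velocities of $s,s'$. We have $s_1\ne0$, since $\phi_\infty\circ\pi_\lambda$ has no zero on $\mathcal P$. Take $w=s_1+\nu\ne s_1'$, with $\nu\ne0$ small and in the component of $\{\nu^2=0\}$ corresponding to $Z$. Then $w^2\ne0$, and $w$ is not parallel to the real vector $s_1$. So there is a unit vector $n$ with $n\cdot w=0$ and $n\cdot s_1\ne0$.

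For $r=Rn+tw$, (a) holds because $\nu\cdot n\ne0$. Also $d\phi'=2(w-s_1')\cdot\delta w$ is nonzero, while $d\Delta$ is a multiple of $n\cdot\delta p$. This gives (b). □

### A.C Continuing states of codimension one

Let $J$ be a set of collisions with pairwise disjoint balls. Let $\mathcal P_J$ be the product of their varieties of regular collisions and the space of the remaining lines. These are the centres of mass of the colliding pairs and the lines of the uninvolved balls. Using $\pi_\lambda$ for every collision in $J$ defines a map $z_\lambda:\mathcal P_J\to\mathbb C^D$. It is locally biholomorphic and has finite fibres, so it preserves transcendence degree.

**Lemma 3: Exclusion**

Let $\zeta\in\mathcal P_J$ have codimension one, and let $C\in J$. Let $B,B'$ be collisions with $r_B,r_{B'}\ne\pm r_C$, where $B$ shares a ball with $C$. If $z_\lambda(\zeta)$ lies in a round set of $B$ and $\lambda'\ne\lambda$, then $z_{\lambda'}(\zeta)$ lies in no round set of $B'$.

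*Proof.* Write $\zeta=(\zeta_C,y)$, separating the factor belonging to $C$. Then

$$r_B(z_\lambda)=\mu\big(\pi_\lambda(\zeta_C)-s(y)\big),\qquad \mu\in\{\pm1,\pm\tfrac12\}.$$

For any $y$, membership in a round set of $B$ is a nontrivial equation in $\zeta_C$. Counting transcendence degrees, $y$ is generic and $\zeta_C$ has transcendence degree $2d-1$ over $\Bbbk(y)$.

If $B'$ shares no ball with $C$, its round sets impose nontrivial equations on $y$ alone, and we are done. Otherwise $r_{B'}(z_{\lambda'})=\mu'(\pi_{\lambda'}(\zeta_C)-s'(y))$. The lines $s(y)$ and $s'(y)$ are nonzero, because $y$ is generic and $r_B,r_{B'}$ are not multiples of $r_C$.

The variety in which $y$ ranges is irreducible and has smooth real points, so it has a real point that is generic over $\Bbbk$. Applying an automorphism of $\mathbb C$ over $\Bbbk$, we may assume that $y$ is real. The factors $\mu,\mu'$ only rescale $\rho,\rho'$. By Lemma 2, the two memberships together would give $\zeta_C$ transcendence degree at most $2d-2$ over $\Bbbk(y)$, a contradiction. □

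A state at a cut $Q$ is *backward admissible* if every maximal collision of $Q$ can be undone regularly from it. It is *forward admissible* if every minimal collision outside $Q$ can be performed regularly from it.

**Lemma 4: Continuation**

Let a state of codimension one be backward admissible at $Q$, and let $C$ be maximal in $Q$. At least one of the two ways of undoing $C$ gives a state that is backward admissible at $Q\setminus\{C\}$. The analogous statement holds forwards. The new state again has codimension one.

*Proof.* The two candidates are $z_1(\zeta)$ and $z_{-1}(\zeta)$ for some $\zeta\in\mathcal P_{\{C\}}$. Suppose that a maximal collision $B$ of $Q\setminus\{C\}$ cannot be undone regularly from $z_1(\zeta)$. Then $B$ shares a ball with $C$, since otherwise it would have been maximal in $Q$ with the same relative line. By (F4), $z_1(\zeta)$ lies in a round set of $B$. By (F3) and Lemma 3, $z_{-1}(\zeta)$ is backward admissible.

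The forward argument is identical, with $z_0$ and $z_2$ as the candidates. □

### A.D Proof of Proposition 1

For a cut $P$, let $V_P$ be the variety of complex initial states together with regular choices of the roots $u_c$, $c\in P$. It is smooth, and the state at any cut $Q\subseteq P$ is a local coordinate on it. We show by induction that $V_P$ is irreducible, starting from $V_\emptyset=\mathbb C^D$.

Let $c$ be maximal in $P$, and put $Q=P\setminus\{c\}$. Take a generic point of $\{\Delta_c=0\}$ as the state at $Q$. It is backward admissible by (F2)–(F4). Repeated use of Lemma 4 extends it to a point of $V_Q$. There $\Delta_c$ has a simple zero, by Equation (3). So $\Delta_c$ is not a square in $\mathbb C(V_Q)$. Hence $V_P$, an open part of the associated double cover, is irreducible.

Our real trajectory has a generic state at every cut, by induction and (F4). It thus defines a point of $V_P$ of transcendence degree $D$, so $K_P\cong\Bbbk(V_P)$. Each collision therefore doubles the degree. □

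### A.E Proof of Proposition 2

Let $J$ be a nonempty set of maximal elements of ${\downarrow}c\setminus\{c\}$. Its members have disjoint balls, and each shares a ball with $c$. Let $g_{J,c}\in K_\infty^\times$ be the value of $\Delta_c$ when all collisions in $J$ are replaced by their twins. In the notation of A.C, $g_{J,c}=\Delta_c(z_2)$.

**Lemma 5: Twins give further square roots**

If every member of $J_2$ comes later than $c_1$, then $g_{J_1,c_1}g_{J_2,c_2}$ is not a square in $K_\infty$.

*Proof.* Call the two factors $g_1,g_2$. For each $P=[M]$ with $M\ge c_2$, it suffices to find a point of $V_P$ where $g_2$ has a simple zero and $g_1\ne0$. Put

$$Q_1={\downarrow}c_1\setminus\{c_1\},\qquad Q_2=({\downarrow}c_2\setminus\{c_2\})\cup{\downarrow}c_1 .$$

The members of $J_i$ are maximal in $Q_i$, the collision $c_i$ is minimal outside $Q_i$, and $Q_1\subseteq Q_2\setminus J_2$.

By (F2)–(F4), the collisions in $J_2$ can be undone regularly from a generic point of $\{\Delta_{c_2}=0\}$. Passing to their twins gives a point $\zeta\in\mathcal P_{J_2}$ of codimension one at which $g_2=\Delta_{c_2}(z_2)$ has a simple zero. By (F3) and Lemma 3, $z_0(\zeta)$ is forward admissible at $Q_2$, and $z_1(\zeta)$ is backward admissible at $Q_2\setminus J_2$.

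Using Lemma 4, continue forwards to $P$. Continue backwards to $Q_1$ and then through $J_1$. This gives $\zeta'\in\mathcal P_{J_1}$ with $z_1(\zeta')$ backward admissible. If $g_1=\Delta_{c_1}(z_2(\zeta'))$ is nonzero, keep this choice.

Otherwise, undo every collision of $J_1$ in the other way. This leaves the state at $Q_1$ unchanged. It replaces $z_1(\zeta')$ by $z_{-1}(\zeta')$, and $z_2(\zeta')$ by $z_{-2}(\zeta')$. Since $z_2(\zeta')$ lies in a round set of $c_1$, Lemma 3 shows that $z_{-1}(\zeta')$ is backward admissible and that $\Delta_{c_1}(z_{-2}(\zeta'))\ne0$.

In both cases Lemma 4 continues the state back to the empty cut, giving the required point of $V_P$. □

*Choice of $m$ and proof of (i).* Let $\mathbf y$ be a transcendence basis of $F$ over $\Bbbk(z)$. The integers $d_c=[FK_{[c]}:K_{[c]}(\mathbf y)]$ are nonincreasing. By Proposition 1,

$$2d_c=[FK_{[c]}:FK_{[c-1]}]\,d_{c-1}.$$

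So (i) holds as soon as $d_c$ has become constant.

The extension $FK_\infty/K_\infty$ is finitely generated, so its algebraic elements form a finite extension. Hence only finitely many square classes of $K_\infty^\times$ become squares in $FK_\infty$. Each collision belongs to $J$ for only finitely many pairs $(J,c)$. If infinitely many $g_{J,c}$ became squares, two of them would therefore lie in one class and satisfy the hypothesis of Lemma 5, which is impossible. We can thus choose $m$ so that (i) holds and

$$g_{J,c}\text{ is not a square in }FK_\infty\text{ for any }c>m.\tag{5}$$

*Automorphisms.* For a cut $P\supseteq[m]$ put $L_P=FK_P$. By (i), $[L_P:L]=2^{|P|-m}$. To see this, complete $P$ to some $[M]$ and note that each added root at most doubles the degree.

Let $Q$ be obtained from $P$ by removing the maximal elements of $P\setminus[m]$. Their discriminants lie in $L_Q$. So $L_P/L_Q$ is Galois, and its group $\Phi$ is generated by their flips. We claim that $\operatorname{Aut}(L_P/L)=\Phi$, and argue by induction on $|P|$. The case $P=[m]$ is trivial.

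The order of the automorphism group divides $[L_P:L]$, so it is a 2-group. A proper subgroup of a finite 2-group is properly contained in its normaliser. If the claim fails, some $\sigma\notin\Phi$ therefore normalises $\Phi$. It preserves the fixed field $L_Q$ and acts nontrivially on it. By induction, it acts there by flipping a nonempty set $I$ of maximal elements of $Q\setminus[m]$.

A member of $I$ is not maximal in $P$, so it is an immediate predecessor of some $c\in P\setminus Q$. Let $J$ consist of the members of $I$ that share a ball with $c$. They are maximal in ${\downarrow}c\setminus\{c\}$, and

$$g_{J,c}=\sigma\Delta_c=(R_c\,\sigma u_c)^2 .$$

This contradicts (5) and proves the claim.

*Proof of (ii).* For $P=[m]\cup{\downarrow}c$, the claim gives $\operatorname{Aut}(L_P/L)=\{1,\sigma_c\}$. Suppose that $L(\xi)\ne L_P$. The Galois closure of a tower of quadratic extensions has a 2-group as its Galois group. In that group, the subgroup fixing $L_P$ is proper in the subgroup fixing $L(\xi)$, and so has a larger normaliser there. This yields a nontrivial automorphism of $L_P$ that fixes $L(\xi)$. It must be $\sigma_c$, which moves $\xi$, a contradiction. □

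### A.F Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write the incoming relative line as $r=b+(t-t_0)w$ with $b\cdot w=0$. Genericity gives $b\ne0$. The collision occurs at $t_0-\eta$ and its twin at $t_0+\eta$, where $\eta>0$ and $|b|^2+\eta^2|w|^2=R^2$. A reading and its twin give the values of $r$ at these two distinct times, which proves (i).

For two balls, substitution in Equation (2) shows that the outgoing line of the first ball minus its twin equals

$$\frac{(1+e)\,\eta|w|^2}{R^2}\Big((t-t_0)\,b-\eta^2w\Big).\tag{6}$$

For a collision with an obstacle the difference is twice this. In both cases it is nonzero.

The line (6) is closest to the origin at $t_0$. Its value there determines the direction of $w$ and the positive number $(\eta|w|)^3$. This gives $\eta|w|$ and then $|b|$. Its velocity now gives $|w|$ and the direction of $b$. So $r$ is determined, by algebraic operations. The impulse, the collision time and both incoming lines follow. □

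*Proof of Theorem 1.* Mark the objects belonging to $Y$ with a tilde. On a torus we compare lines up to lattice translations, which have coordinates in $\Bbbk$.

*Step 1: shared data have shared twins.* Let $\xi$ be a reading or an outgoing line, both of a collision $c$ of $X$ and of a collision $\tilde c$ of $Y$. We claim that $\sigma_c\xi=\tilde\sigma_{\tilde c}\xi$ whenever $c$ and $\tilde c$ exceed fixed thresholds. Apply Proposition 2 three times.

1. Apply it to $Y$ with $F=\Bbbk(\tilde z)$. This gives a finitely generated field $\tilde L$ with $\tilde\sigma_{\tilde c}\xi\in\tilde L(\xi)$ for all late $\tilde c$.
2. Apply it to $X$ with $F=\tilde L(z)$. This gives a finitely generated field $L\supseteq\tilde L$ with $\operatorname{Aut}(L(\xi)/L)=\{1,\sigma_c\}$ for all late $c$.
3. Apply part (i) to $Y$ with $F=L$. For all late $\tilde c$, the flip $\tilde\sigma_{\tilde c}$ extends to an automorphism fixing $L$.

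By items 1 and 3, $\tilde\sigma_{\tilde c}$ restricts to a nontrivial automorphism of $L(\xi)$ over $L$. By item 2 it equals $\sigma_c$.

Call a collision of $X$ *shared* if $Y$ has a collision with the same time, incoming lines and obstacle, if any. By Step 1 and Lemma 1(i), every late touch whose reading occurs in $Y$ is shared.

*Step 2: one step backwards.* A *flight* is the motion of a ball between successive collisions, or before its first or after its last. Suppose that a flight of $X$ and a flight of $Y$ follow the same line $\ell$ and overlap in time. We claim that if the first begins at a sufficiently late collision $c$, then $c$ is shared.

Since $\sigma_c$ moves $\ell$, this line is defined over $K_{[c]}$ but not over $K_{[c-1]}$. A given line is therefore the outgoing line of at most one collision of $X$. So the finitely many early flights of $Y$ account for only finitely many $c$. For late $c$, the flight of $Y$ thus begins at a late collision $\tilde c$. By Step 1, both collisions give $\ell$ the same twin $\ell'$.

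For a collision of two balls, $(\ell,\ell')$ has transcendence degree $4d$ over $\Bbbk$, by Lemma 1(ii) and genericity. For a collision with an obstacle it has transcendence degree $2d$. Hence $c$ and $\tilde c$ are of the same kind.

If both involve two balls, Lemma 1(ii) shows that $c$ is shared. If both involve an obstacle, their times agree. Otherwise the flight that starts earlier would be inside an obstacle just before the other one starts. The obstacles then agree by simplicity, and the incoming lines agree because $e>0$.

*Step 3: conclusion.* Every late member of $\mathcal S$ is shared, by Step 1 in case (i) and by Step 2 in case (ii). Let $c$ be late, with $c\preceq c'\in\mathcal S$. Join $c$ to $c'$ by a chain of flights. Every collision on the chain is at least as late as $c$. Applying Step 2 backwards along the chain shows that $c$ is shared.

Thus all late flights of a felt ball are flights of $Y$. Consecutive ones belong to the same ball of $Y$, since two balls never have the same centre. This proves the first assertion.

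If all balls are felt, $X$ and $Y$ agree at late times up to relabelling. Since $e>0$, each physical collision can be undone uniquely. There are finitely many collisions in bounded time, so the initial states agree as well. □

### A.G Proofs of the corollaries

*Proof of Corollary 1.* By Theorem 1, it suffices to show that almost surely every ball is felt.

For (i), suppose otherwise. Then there are a nonempty set $A$ of balls, an integer $T$, and a set of initial states of positive measure on which $A$ is the set of unfelt balls and meets neither the stick nor the other balls after time $T$. The map to the state at time $T$ consists of countably many restrictions of local diffeomorphisms. So the corresponding states at time $T$ also have positive measure.

By Fubini's theorem we may fix all their coordinates except the centre-of-mass velocity $v$ of $A$, which ranges over a bounded set $E$ of positive measure. The balls in $A$ evolve by themselves. Measuring time from $T$ and using Galilean invariance, the position of one of them relative to the stick is $\beta(t)+tv$, where $\beta$ does not depend on $v\in E$.

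Let $\chi\ge0$ be a smooth function on the torus with positive mean $\bar\chi$, supported on relative positions at which the two bodies overlap. Then $\int_E\chi(\beta(t)+tv)\,dv=0$ for every $t\ge0$. Expand $\chi$ in its absolutely convergent Fourier series. By the Riemann–Lebesgue lemma the integral tends to $|E|\bar\chi>0$, a contradiction.

For (ii), let $A$ be the set of unfelt balls other than the observed one. Eventually $A$ and its complement evolve separately, so the observed path does not depend on $v$. The same argument, with that ball in place of the stick, shows that $A$ is almost surely empty. Since $N\ge2$, the observed ball then has infinitely many collisions and is felt too. □

*Proof of Corollary 2.* Let $\mathcal G_T$ be the $\sigma$-algebra generated by $(x_{\setminus\Delta,0},a_{0:T},\tau^*_{0:T})$, and let $\mathcal G_\infty$ be generated by all of them. Draw two conditionally independent copies of the trajectory given $\mathcal G_\infty$. They have the same stick path and the same readings. By Assumption 1, both are almost surely generic and simple, with every ball felt. Theorem 1 gives them the same $x_{\Delta,0}$. Hence $x_{\Delta,0}$ is almost surely equal to a $\mathcal G_\infty$-measurable variable.

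By martingale convergence and the density of bounded Lipschitz functions in $L^2$, there are $T$ and a Lipschitz function $\varphi$ with

$$\mathbb E\|x_{\Delta,0}-\varphi(x_{\setminus\Delta,0},a_{0:T},\tau^*_{0:T})\|^2\le\delta/2 .$$

Replace the stick position and the targets in $\varphi$ by their best predictions from $(h(x_0),a_{0:T})$. The resulting decoder has error at most

$$\delta+2\operatorname{Lip}(\varphi)^2\big(\mathcal L^{*(T)}(h)+\mathsf{err}_{\setminus\Delta}(h)\big).$$

The actions are independent of $x_0$, so averaging the decoder over them does not increase its error. This proves Equation (1).

For the last assertion we use the rollout argument of Anonymous (2027, Theorem 1). At zero one-step losses, iterating the predictor expresses each $\tau_t^*$ as a function of $(h(x_0),a_{0:t})$. So $\mathcal L^{*(T)}(h)=0$ for every $T$. Letting $\delta\to0$ in Equation (1) gives $\mathsf{err}_\Delta(h)=0$. □
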